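# C-STATIONARITY AND THE EXACT LIMITS OF REGULARIZATION IN NONSMOOTH BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth complementarity constraints, C-stationarity describes the limit points of standard relaxation methods. Its coderivative-based extensions to nonsmooth bilevel programs lose this property. We determine which points regularization cannot avoid. The data are locally Lipschitz, the lower-level problem is convex and satisfies the Slater condition, and the feasible set is compact. We call a smooth regularization faithful if it loses no cohomology of the feasible set. Penalized outer relaxations of the KKT reformulation are typical examples. We prove that a point is a limit of approximate stationary points of every faithful regularization if and only if it is critical for a homological normal cone taken from microlocal sheaf theory. A single, nonconstructive regularization has exactly these limit points. Without faithfulness, the same statements hold for the limiting normal cone. The homologically critical points satisfy Fritz-John conditions of C-type in terms of the problem data, and they account for every change in the cohomology of the sublevel sets.

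**Key words.** nonsmooth bilevel optimization, KKT reformulation, C-stationarity, M-stationarity, regularization, coderivative, microsupport

**AMS subject classifications.** 90C26, 90C33, 90C46, 49J52, 58E05

## 1. Introduction

This paper deals with the optimistic bilevel program

$$
\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\},\tag{P}
$$

where $X:=\{x\in\mathbb R^n\mid G_j(x)\le0,\ j=1,\dots,l\}$ and

$$
S(x):=\arg\min_{y\in\mathbb R^m}\{f(x,y)\mid g_i(x,y)\le 0,\ i=1,\dots,p\}.
$$

We write $z=(x,y)$, denote the feasible set of (P) by $Z$, and use two assumptions.

- **(A1)** All functions are locally Lipschitz continuous, and $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for every $x\in\mathbb R^n$.
- **(A2)** For every $x\in X$ there is a $y$ with $g_i(x,y)<0$ for $i=1,\dots,p$.

Put $g_0:=f$ and $u_0:=1$. Then $z\in Z$ if and only if there are $u\in\mathbb R^p$ and $t=(t^0,\dots,t^p)$ with

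$$
\begin{gathered}
x\in X,\qquad t^i\in\partial_yg_i(z)\ \ (i=0,\dots,p),\qquad \sum_{i=0}^pu_it^i=0,\\
u_i\ge0,\quad g_i(z)\le0,\quad u_ig_i(z)=0\quad(i=1,\dots,p);
\end{gathered}\tag{1.1}
$$

see [8, Section 28]. Minimizing $F$ subject to (1.1) is the KKT reformulation of (P). For smooth data it is a mathematical program with complementarity constraints (MPCC).

Dempe and Zemkoho [3] studied this reformulation for nonsmooth data, with the vectors $t^i$ absorbed into a set-valued inclusion, and extended the M-, C- and S-stationarity concepts to it. One of their motives was the prospect of transferring MPCC algorithms. For C-stationarity they proposed two candidates, one of which they regarded as artificial.

In the smooth theory, C-stationarity [10] matters for two reasons. Under constraint qualifications (CQs), it holds at the limit points of Scholtes' relaxation [11], and it describes where the topology of the sublevel sets changes [5]. Neither candidate of [3] retains these properties. Both modify only the complementarity terms, and both treat the kinks of $f$ and $g_i$ with the limiting coderivative. Section 7 shows that they miss a mountain pass point already for $f(x,y)=\frac12(y-x)^2+|y|$.

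We therefore ask a question that does not depend on any particular method: *which points are limits of approximate stationary points however* (P) *is regularized?*

A *regularization* is a sequence of smooth functions $\Phi_k(z,w)$, with any number of auxiliary variables $w$, that approximates (P) in the manner of epi-convergence. Its recovery points are parameterized by spaces that map onto $Z$, and it is *faithful* if these maps lose no cohomology. Its *limit points* are the cluster points of sequences $z_k$ for which $\Phi_k(z_k,w_k)$ is bounded above and $\|\nabla\Phi_k(z_k,w_k)\|\to0$.

A feasible point is *M-critical* if zero is a limiting subgradient of $F+\delta_Z$ there, where $\delta_Z$ is the indicator function of $Z$. It is *C-critical* if the same holds with the limiting normal cone replaced by a homological one. Precise definitions are in Sections 2 and 3.

**THEOREM 1.1** (exact limits of regularization). *Let* (A1) *and* (A2) *hold, and let $Z$ be nonempty and bounded.*

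(i) *A point is C-critical if and only if it is a limit point of every faithful regularization of* (P). *There is a faithful regularization whose limit points are exactly the C-critical points.*

(ii) *A point is M-critical if and only if it is a limit point of every regularization of* (P). *There is a regularization whose limit points are exactly the M-critical points.*

(iii) *Every C-critical point satisfies the multiplier conditions* (5.1)–(5.4) *in Fritz-John form, and in KKT form if there is no nonzero abnormal multiplier.*

(iv) *If no C-critical point has its objective value in $[a,b]$, then the inclusion of $Z\cap\{F\le a\}$ into $Z\cap\{F\le b\}$ induces an isomorphism in cohomology.*

Thus the gap between M- and C-criticality is exactly the cost of preserving the topology of the feasible set. Parts (i), (ii) and (iv) need no CQ beyond (A2), no uniqueness of lower-level solutions or multipliers, and no semialgebraic structure.

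The closest results in optimization concern particular methods or smooth structured constraints. Kanzow and Schwartz [6] showed that several MPCC relaxations lose their M-stationarity guarantee when the subproblems are solved inexactly. Bai, Zeng and Zhang [1] proved that, for smooth bilevel programs under CQs, the regularized gap function approach yields C- but in general not M-stationarity. They recover M-stationarity by keeping exact complementarity in the subproblems. Corollaries 5.2 and 6.3 below show that the obstruction is shared by a whole class of smooth relaxations. Critical point theories under linear independence CQs are developed in [5, 12].

The homological normal cone is not new. Up to sign, it is the microsupport of a constant sheaf, and its calculus is due to Kashiwara and Schapira [7]. Vichery [13] used it to define a subdifferential and proved that this subdifferential persists under uniform convergence of continuous functions. That is the unconstrained case of our Theorem 3.4 without auxiliary variables. The M-part of Theorem 3.4 is essentially the known approximation of subgradients under epi-convergence [9, Chapter 8]. The idea of describing derivatives through smooth approximations goes back to Warga [14]. Our contributions are the lower bound for arbitrary closed feasible sets and faithful liftings, its converse (Theorem 4.1), and the consequences for (P).

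Section 2 collects the tools. Sections 3 and 4 prove the two directions of (i) and (ii). Section 5 treats the KKT reformulation, Section 6 computes the relevant coderivatives, and Section 7 contains the example.

## 2. Basic definitions and concepts from variational analysis and topology

Fix a field, and let $H^*$ denote sheaf (Čech) cohomology with coefficients in it. All results hold for each choice of field. A set is *acyclic* if it has the cohomology of a point. Besides homotopy invariance, we use the following facts about compact metric pairs [2].

- *Excision:* $H^*(Y,Y')$ depends only on $Y\setminus Y'$.
- *Continuity:* if $Y\subseteq\mathbb R^d$, every class in $H^*(Y,Y')$ is the restriction of a class on a pair of compact neighborhoods.
- *Vietoris–Begle theorem:* a continuous map $K\to Y$ with acyclic fibers induces an isomorphism. Moreover, for any continuous map $K\to Y$ and closed set $P\subseteq K$, if the fibers satisfy $H^*(K_y,P_y)=0$ for all $y$, then $H^*(K,P)=0$. Both statements follow from proper base change.

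Let $A\subseteq\mathbb R^d$ be closed. The limiting normal cone $N_A(\bar z)$ consists of the limits of vectors $-\nabla\psi_k(z_k)$, where $z_k\to\bar z$ and $z_k$ is a local minimizer on $A$ of a $C^1$ function $\psi_k$ [9, Theorem 6.11]. We now replace local minimizers by points whose *critical group*

$$
C^*(\psi,A,z):=\varinjlim_{V}H^*\big(A\cap V,\ A\cap V\cap\{\psi<\psi(z)\}\big)
$$

is nonzero. Here $V$ runs through the open neighborhoods of $z\in A$.

**DEFINITION 2.1** (homological normal cone and coderivative). *The cone $N^H_A(\bar z)$ consists of the limits of vectors $-\nabla\psi_k(z_k)$, where $z_k\in A$, $z_k\to\bar z$, $\psi_k$ is $C^1$ and $C^*(\psi_k,A,z_k)\ne0$. For a set-valued map $\Psi$ with closed graph, put*

$$
D^H\Psi(\bar z|\bar t)(\gamma):=\{\xi\mid(\xi,-\gamma)\in N^H_{\operatorname{gph}\Psi}(\bar z,\bar t)\}.
$$

The graph of $-N_A^H$ is the microsupport of the constant sheaf on $A$ [7, Definition 5.1.2]. It is closed, and it transforms in the usual way under $C^1$ changes of coordinates. The critical group at a local minimizer is nonzero, so $N_A\subseteq N^H_A$. Below, $\bar\partial$ denotes the Clarke subdifferential.

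**PROPOSITION 2.2** (microlocal calculus [7]). *Let $A$ and $A'$ be closed.*

(i) *Let $v\ne0$, let $\varepsilon>0$, and let $D$ be a closed convex cone with $\langle v,\cdot\rangle>0$ on $D\setminus\{0\}$. Suppose that $H^*(A\cap K,A\cap B)=0$ for all $z$ near $\bar z$, where*

$$
K=(z+D)\cap\{\langle v,\cdot-\bar z\rangle\le\varepsilon\},\qquad B=(z+D)\cap\{\langle v,\cdot-\bar z\rangle=\varepsilon\}.
$$

*Then $v\notin N^H_A(\bar z)$.*

(ii) *If $A$ is convex, then $N^H_A=N_A$. If $\varphi$ is locally Lipschitz, every homological normal to $\operatorname{gph}\varphi$ at $(z,\varphi(z))$ has the form $\lambda(\xi,-1)$ with $\lambda\in\mathbb R$ and $\xi\in\bar\partial\varphi(z)$. The same holds for $\operatorname{epi}\varphi$ with $\lambda\ge0$.*

(iii) *We have $N^H_{A\times A'}\subseteq N^H_A\times N^H_{A'}$. If $\Psi$ is $C^\infty$ and $N^H_A(\Psi(z))\cap\ker\nabla\Psi(z)^\top=\{0\}$, then $N^H_{\Psi^{-1}(A)}(z)\subseteq\nabla\Psi(z)^\top N^H_A(\Psi(z))$. In particular, $N^H_{A\cap A'}(z)\subseteq N^H_A(z)+N^H_{A'}(z)$ if $N^H_A(z)\cap-N^H_{A'}(z)=\{0\}$.*

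(iv) *Let $\Psi$ be $C^\infty$ and proper on $A$, and let $A\to\Psi(A)$ have acyclic fibers. If $v\in N^H_{\Psi(A)}(e)$, then $\nabla\Psi(z)^\top v\in N^H_A(z)$ for some $z\in A$ with $\Psi(z)=e$.*

(v) *Let $\psi$ be $C^1$ and proper on $A$. If $-\nabla\psi(z)\notin N_A^H(z)$ for all $z\in A$ with $a\le\psi(z)\le b$, then $H^*(A\cap\{a\le\psi\le b\},A\cap\{\psi=a\})=0$.*

Part (i) is contained in [7, Proposition 5.1.1]. For (ii), see [7, Propositions 5.3.1 and 5.3.8] and [13, Remark 3.10 and Theorem 3.14]. The bound for the graph follows from those for the epigraph and hypograph, by the Mayer–Vietoris sequence and [7, Proposition 5.1.3]. Part (iii) is [7, Propositions 5.4.1 and 5.4.13]. Part (iv) is [7, Proposition 5.4.4] combined with proper base change, and (v) is [7, Corollary 5.4.19] combined with excision.

We also need a quantitative converse of (i).

**LEMMA 2.3** (truncated cones). *Let $A$ be closed, $z\in A$, $\|v\|=1$ and $a,h>0$. Put*

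$$
K:=\{z+s(v+d)\mid0\le s\le h,\ d\perp v,\ \|d\|\le1/a\},
$$

*and let $B\subseteq K$ be the part with $s=h$. Suppose that $v+\xi\notin N^H_A(z')$ whenever $z'\in A\cap K$, $\xi\perp v$ and $\|\xi\|\le a$. Then $H^*(A\cap K,A\cap B)=0$. If the hypothesis holds with $N_A$ in place of $N_A^H$, then $A\cap B\neq\emptyset$.*

*Proof.* Let $C$ be the untruncated cone, in which all $s\ge0$ are allowed. Its normals have the form $-\lambda(v+\xi)$ with $\lambda\ge0$, $\xi\perp v$ and $\|\xi\|\le a$. Hence the intersection rule applies to $A\cap C$ at each $z'\in A\cap K$. If $v\in N^H_{A\cap C}(z')$, it gives

$$
(1+\lambda)\Big(v+\frac{\lambda}{1+\lambda}\xi\Big)\in N^H_A(z')
$$

for some such $\lambda$ and $\xi$, which is excluded. Now apply Proposition 2.2(v) to $A\cap C$, the function $-\langle v,\cdot-z\rangle$ and the interval $[-h,0]$.

For limiting normals, the same argument with [9, Theorem 6.42] gives $v\notin N_{A\cap C}(z')$. A maximizer of $\langle v,\cdot\rangle$ on $A\cap K$ must therefore lie in $B$. $\square$

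Until the end of Section 4, $Z\subseteq\mathbb R^d$ is an arbitrary nonempty closed set, $F$ is continuous, and

$$
E:=\{(z,r)\mid z\in Z,\ r\ge F(z)\}.
$$

**DEFINITION 2.4** (M- and C-critical points). *A point $\bar z\in Z$ is M-critical if $(0,-1)\in N_E(\bar z,F(\bar z))$. It is C-critical if $(0,-1)\in N^H_E(\bar z,F(\bar z))$.*

Local minimizers are M-critical, and M-critical points are C-critical. Near a point with $r>F(z)$, the set $E$ coincides with $Z\times\mathbb R$. So $(0,-1)$ can be a normal of either kind only on the graph of $F$.

If $F$ is $C^1$, then

$$
\bar z\text{ is C-critical}\iff-\nabla F(\bar z)\in N^H_Z(\bar z).\tag{2.1}
$$

Indeed, in the coordinates $(z,s)=(z,r-F(z))$, criticality means $(-\nabla F(\bar z),-1)\in N^H_{Z\times\mathbb R_+}(\bar z,0)$. The product rule gives one implication. For the other, shrinking $s$ to zero shows that $\psi(z)+s$ has the same critical group on $Z\times\mathbb R_+$ at $(z,0)$ as $\psi$ has on $Z$ at $z$.

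## 3. Regularizations and their unavoidable limit points

Lower-level multipliers can rarely be chosen continuously. We therefore need a notion of lifting that is weaker than the existence of a continuous selection. For maps $h:Y\to Z$ and $\pi:P\to Z$, write $Y\times_ZP:=\{(y,\omega)\mid h(y)=\pi(\omega)\}$. The projection $Y\times_ZP\to Y$ is called a pullback of $\pi$.

**DEFINITION 3.1** (faithful maps). *A proper continuous map $\pi:P\to Z$ of metric spaces is faithful if, for every compact metric pair $(Y,Y')$ and every continuous map $Y\to Z$, the projection induces an injection*

$$
H^*(Y,Y')\to H^*(Y\times_ZP,\ Y'\times_ZP).
$$

Taking a single point for $Y$ shows that faithful maps are surjective. Compositions and pullbacks of faithful maps are faithful, directly from the definition.

**LEMMA 3.2** (sufficient conditions for faithfulness). *A proper continuous map $P\to Z$ is faithful in each of the following cases.*

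(a) *It has a continuous section.*

(b) *Its fibers are acyclic.*

(c) *It is the restriction to a closed set $P\subseteq K$ of a proper continuous map $K\to Z$ that has a continuous section, and $H^*(K_z,P_z)=0$ for all $z\in Z$.*

*Proof.* Each hypothesis is inherited by pullbacks, which we denote by $P_Y$ and $K_Y$. In case (a), the section provides a left inverse in cohomology. Case (b) follows from the Vietoris–Begle theorem and the five lemma.

In case (c), the Vietoris–Begle theorem gives $H^*(K_Y,P_Y)=H^*(K_{Y'},P_{Y'})=0$. By the five lemma, $H^*(K_Y,K_{Y'})\to H^*(P_Y,P_{Y'})$ is an isomorphism. It remains to apply (a) to $K$. $\square$

**DEFINITION 3.3** (regularizations). *A sequence of $C^1$ functions $\Phi_k:\mathbb R^d\times\mathbb R^{N_k}\to\mathbb R$, with $N_k\ge0$, is a regularization of $\min_ZF$ if there are proper continuous surjections $\pi_k:P_k\to Z$ and continuous maps $j_k:P_k\to\mathbb R^d\times\mathbb R^{N_k}$ such that the following hold along every subsequence.*

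- **(R1)** *If $z_k\to z$ and $\limsup\Phi_k(z_k,w_k)\le r\in\mathbb R$, then $(z,r)\in E$.*
- **(R2)** *If $\pi_k(\omega_k)\to z$, then the first component of $j_k(\omega_k)$ tends to $z$, and $\limsup\Phi_k(j_k(\omega_k))\le F(z)$.*

*The regularization is faithful if the maps $\pi_k$ can be chosen faithful. A point $\bar z$ is a limit point of it if, along some subsequence, there are $(z_k,w_k)$ with $z_k\to\bar z$, $\sup_k\Phi_k(z_k,w_k)<\infty$ and $\|\nabla\Phi_k(z_k,w_k)\|\to0$.*

For example, let $F_k$ and $Q_k\ge0$ be $C^1$ functions, with $F_k\to F$ locally uniformly. Suppose that $Q_k\to0$ uniformly on bounded subsets of $Z$, and $Q_k\to\infty$ uniformly on compact sets disjoint from $Z$. Then $F_k+Q_k$ is a faithful regularization with $P_k=Z$. This covers the usual smooth exterior penalties.

**THEOREM 3.4** (critical points cannot be avoided). *Let $(\Phi_k)$ be a regularization. Suppose that $\bar z$ is M-critical, or that $\bar z$ is C-critical and $(\Phi_k)$ is faithful. Then there are $(z_k,w_k)$ with*

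$$
z_k\to\bar z,\qquad\Phi_k(z_k,w_k)\to F(\bar z),\qquad\|\nabla\Phi_k(z_k,w_k)\|\to0.
$$

*Proof.* We may assume $\bar z=0$ and $F(\bar z)=0$. Suppose that the conclusion fails. After passing to a subsequence, there is $c\in(0,1]$ such that $\|\nabla\Phi_k\|>c$ on the closed set

$$
U_k:=\{(z,w)\mid\|z\|\le c,\ |\Phi_k(z,w)|\le c\}.
$$

Patching constant vector fields with a partition of unity gives a smooth field $V_k$ with $\|V_k\|\le1/c$, such that $\langle\nabla\Phi_k,V_k\rangle\le0$ everywhere and $\langle\nabla\Phi_k,V_k\rangle\le-1$ on $U_k$.

Put $D:=\{(\zeta,-t)\mid c\|\zeta\|\le t\}$ and $\varepsilon:=c^2/8$. Fix $e\in\mathbb R^{d+1}$ with $\|e\|<\varepsilon$, and let

$$
K:=(e+D)\cap\{r\ge-\varepsilon\},\qquad B:=(e+D)\cap\{r=-\varepsilon\}.
$$

Every $(z,r)\in K$ satisfies $\|z\|<c/2$ and $|r|\le\varepsilon$. Put $(Y,Y'):=(E\cap K,E\cap B)$ and $(Y_k,Y_k'):=(Y\times_ZP_k,Y'\times_ZP_k)$.

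Let $z_k(\omega,t)$ be the first component of the trajectory of $V_k$ that starts at $j_k(\omega)$. By (R2) and the compactness of $Y$, there are positive numbers $\varepsilon_k\to0$ with

$$
\|z_k(\omega,0)-z\|\le\varepsilon_k,\qquad\Phi_k(j_k(\omega))\le r+\varepsilon_k\qquad\text{for all }(z,r,\omega)\in Y_k.
$$

For such a triple and $0\le t\le r+\varepsilon$, consider the point

$$
\big(z_k(\omega,t),\ r-t\big).\tag{3.1}
$$

Since $\|z_k(\omega,t)-z\|\le\varepsilon_k+t/c$, this point lies within $\varepsilon_k$ of $K$. In particular, $\|z_k(\omega,t)\|\le c$ for large $k$.

For large $k$, the value of $\Phi_k$ along the trajectory starts below $c$. It never increases, and it decreases at rate at least one as long as it is at least $-c$. Because $r-t>-c$, its value at time $t$ is at most $r-t+\varepsilon_k$. By (R1), every cluster point of points (3.1), as $k\to\infty$, therefore belongs to $Y$. For $t=r+\varepsilon$, every cluster point belongs to $Y'$.

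Suppose now that the maps $\pi_k$ are faithful, and let $\alpha\in H^*(Y,Y')$. Extend $\alpha$ to a pair $(O,O')$ of compact neighborhoods. Move each $(z,r)$ along the segment to $(z_k(\omega,0),r)$, and then along (3.1) until $t=r+\varepsilon$. On $Y_k'$, the second stage is constant. For large $k$, this is a homotopy of maps of pairs $(Y_k,Y_k')\to(O,O')$ from the projection to a map with values in $O'$.

Hence $\alpha$ pulls back to zero on $(Y_k,Y_k')$, and faithfulness gives $\alpha=0$. So $H^*(Y,Y')=0$ for all $e$ near the origin. Proposition 2.2(i) yields $(0,-1)\notin N^H_E(0,0)$, and $\bar z$ is not C-critical.

If the maps $\pi_k$ are only surjective, take $e=(z,r)\in E$ with $\|e\|<\varepsilon$ and choose $\omega_k\in\pi_k^{-1}(z)$. Passing to the limit in (3.1) shows that, for every small $t>0$, the set $E$ contains a point $e+(\zeta,-t)$ with $c\|\zeta\|\le t$. Every Fréchet normal $(\xi,-\lambda)$ to $E$ at $e$ thus satisfies $c\lambda\le\|\xi\|$. Hence $(0,-1)\notin N_E(0,0)$, and $\bar z$ is not M-critical. In both cases we have a contradiction. $\square$

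## 4. An optimal regularization

Away from the C-critical points we know only that certain cohomology groups vanish. This does not supply a descent vector field or a continuous choice of descent paths. We therefore use all discrete descent paths at once as auxiliary variables. The vanishing of cohomology is exactly what makes this lifting faithful.

**THEOREM 4.1** (all other points can be avoided). *Let $Z$ be compact. There is a faithful regularization whose limit points are exactly the C-critical points, and a regularization whose limit points are exactly the M-critical points. Both consist of $C^\infty$ functions with compact sublevel sets.*

*Proof.* By Theorem 3.4, it suffices to construct regularizations all of whose limit points are critical. We treat the C-case first.

*Step 1: a measure of noncriticality.* For $e\in\mathbb R^{d+1}$, define

$$
a(e):=\tfrac14\min\Big\{1,\ \inf\big\{\|e-e'\|+\|\xi\|\ \big|\ e'\in E,\ (\xi,-1)\in N^H_E(e')\big\}\Big\}.
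$$

This function is $\frac14$-Lipschitz. Since $N_E^H$ has closed graph, $a(e)=0$ if and only if $e=(z,F(z))$ with $z$ C-critical.

Fix $k\ge1$ and put

$$
\delta:=1/k,\qquad\Delta:=\max_ZF-\min_ZF,\qquad T:=\Delta/\delta+2.
$$

Choose an integer $L$ with $\tau:=T/L<\delta$. Let $E_0:=E\cap\{r\le\max_ZF\}$, which is compact. For $e\in E_0$, put

$$
K(e):=\{e+s\tau a(e)\,(\zeta,-a(e))\mid0\le s\le1,\ \|\zeta\|\le1\},
$$

and let $B(e)$ be the part with $s=1$. We claim that

$$
H^*(E\cap K(e),\ E\cap B(e))=0.\tag{4.1}
$$

If $a(e)=0$, both sets equal $\{e\}$. Otherwise, for $e'\in E\cap K(e)$ and $\|\xi\|\le a(e)$, we have $\|e-e'\|+\|\xi\|\le3a(e)$. Hence $(\xi,-1)\notin N_E^H(e')$. Lemma 2.3, with $v=(0,-1)$, $a=a(e)$ and $h=\tau a(e)^2$, gives (4.1).

*Step 2: the space of descent paths.* The sets

$$
\begin{aligned}
\mathcal K&:=\{(e,e')\mid e\in E_0,\ e'\in E\cap K(e)\},\\
\mathcal B&:=\{(e,e')\mid e\in E_0,\ e'\in E\cap B(e)\}
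\end{aligned}
$$

are compact subsets of $E_0\times E_0$. The diagonal is a continuous section of the first projection $\mathcal K\to E_0$. By (4.1) and Lemma 3.2(c), the first projection $\mathcal B\to E_0$ is faithful.

Let $P$ be the compact set of all $\omega=(e_0,\dots,e_L)$ such that $e_0=(z,F(z))$ for some $z\in Z$ and $(e_i,e_{i+1})\in\mathcal B$ for $i<L$. Put $\pi(\omega):=z$. Deleting the last point of a path is a pullback of $\mathcal B\to E_0$. So $\pi$ is a composition of faithful maps, and it is faithful.

*Step 3: smoothing the paths.* For an arbitrary $\omega\in(\mathbb R^{d+1})^{L+1}$, let $\ell_\omega$ be the piecewise affine curve with $\ell_\omega(i\tau)=e_i$, extended by constants outside $[0,T]$. Take a smooth probability density $\vartheta$ supported in $[0,\tau]$, and put

$$
e_\omega(t)=(z_\omega(t),r_\omega(t)):=\int\ell_\omega(t+s)\,\vartheta(s)\,ds.
$$

This is a $C^\infty$ function of $(\omega,t)$, and each value is a convex combination of the points $e_i$.

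Let $\omega\in P$ and $0\le t\le T-\tau$. The curve $\ell_\omega$ has speed at most $\frac12$. Moreover, $-r_\omega'(t)$ is a convex combination of numbers $a(e_i)^2$ with $\|e_i-e_\omega(t)\|\le\tau$. Since $a^2$ is $1$-Lipschitz, we obtain

$$
\operatorname{dist}(e_\omega(t),E_0)<\delta,\qquad\|z_\omega'(t)\|<1,\qquad a(e_\omega(t))^2<\delta-r'_\omega(t).\tag{4.2}
$$

*Step 4: the penalty function.* Choose nonnegative $C^\infty$ functions $\rho$, $\chi$ and $b$ as follows.

- $\rho$ vanishes exactly on $P$, and $\rho(\omega)\ge\|\omega\|^2$ for large $\|\omega\|$.
- $\chi$ is nonincreasing, vanishes exactly on $[0,\infty)$, and tends to $\infty$ at $-\infty$.
- $b$ vanishes exactly on $(-\infty,-\delta]$.

Define

$$
Q(z,\omega,t):=\|z-z_\omega(t)\|^2+\rho(\omega)+\chi(t)+\Big(\int_0^tb(r'_\omega(s))\,ds\Big)^2.
$$

If $Q=0$, then $\omega\in P$, $t\ge0$, $z=z_\omega(t)$, and $r'_\omega\le-\delta$ on $(0,t)$. As $r_\omega$ takes values between $\min_ZF$ and $\max_ZF$, this forces $t\le\Delta/\delta<T-\tau$. Hence (4.2) and $\|z-z_\omega(t)\|<\delta$ hold on an open neighborhood $O$ of $\{Q=0\}$.

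The function $r_\omega(t)+Q$ has compact sublevel sets. Indeed, $r_\omega(t)\ge-\|\omega\|$, so the term $\rho$ bounds $\omega$. The term $\chi$ then bounds $t$ from below. For $t\ge T$, the integral is at least $(t-T)b(0)$, which bounds $t$ from above. Finally, the first term bounds $z$.

For $M\ge1$, the compact sets $\{r_\omega(t)+MQ\le k\}$ decrease with $M$, and their intersection lies in $\{Q=0\}$. Choose $M$ so large that this set is contained in $O$. With $w=(\omega,t)$, put

$$
\Phi_k(z,w):=r_\omega(t)+MQ(z,\omega,t).
$$

*Step 5: verification.* If $\Phi_k(z,w)\le k$, then $(z,r_\omega(t))$ lies within $2/k$ of $E_0$, and $r_\omega(t)\le\Phi_k(z,w)$. This proves (R1).

For (R2), take $j_k(\omega):=(z_\omega(0),\omega,0)$ for $\omega\in P$. Then $\|z_\omega(0)-\pi(\omega)\|\le1/k$ and $\Phi_k(j_k(\omega))=r_\omega(0)\le F(\pi(\omega))$. By Step 2, $(\Phi_k)$ is a faithful regularization.

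At a point with $\Phi_k\le k$, differentiate $\Phi_k$ in the direction $(z_\omega'(t),0,1)$, whose norm is less than $2$. The first two terms of $Q$ have derivative zero, and the third has nonpositive derivative. If $r_\omega'(t)\le-\delta$, the fourth has derivative zero as well, and so $-r_\omega'(t)\le2\|\nabla\Phi_k\|$. Otherwise $-r'_\omega(t)<\delta$. In both cases, (4.2) gives

$$
a(e_\omega(t))^2\le\frac2k+2\|\nabla\Phi_k(z,w)\|.\tag{4.3}
$$

Now let $\bar z$ be a limit point, obtained from points $(z_k,\omega_k,t_k)$. The points $e_{\omega_k}(t_k)$ have a cluster point $(\bar z,r)\in E_0$, and (4.3) gives $a(\bar z,r)=0$. Hence $\bar z$ is C-critical.

For the M-case, define $a$ with $N_E$ in place of $N_E^H$. The second assertion of Lemma 2.3 gives $E\cap B(e)\ne\emptyset$ instead of (4.1), so $\pi$ is surjective. The remaining steps are unchanged. $\square$

## 5. C-stationarity for the nonsmooth KKT reformulation

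We return to (P) and assume (A1) and (A2) throughout this section. Let $\Omega$ be the set of all $(z,u,t)$ that satisfy (1.1).

**LEMMA 5.1** (the KKT reformulation is faithful). *The set $Z$ is closed. The projection $\Omega\to Z$ is proper and has acyclic fibers, and hence it is faithful.*

*Proof.* The subgradient inequality is preserved under limits, so the graphs of the maps $\partial_yg_i$ and the set $\Omega$ are closed. The vectors $t^i$ are bounded by local Lipschitz constants.

Let $\bar x\in X$. By (A2), there are $y^\circ$ and $c>0$ with $g_i(x,y^\circ)\le-c$ for $i\ge1$ and $x$ near $\bar x$. At a point of $\Omega$, the vector $y$ minimizes the Lagrangian. For such $x$, this gives

$$
c\sum_{i=1}^pu_i\le f(x,y^\circ)-f(x,y).
$$

Thus the projection $\Omega\to\mathbb R^{n+m}$ is proper, and its image $Z$ is closed.

Fix $z\in Z$. The map $(u,t)\mapsto(u,(u_it^i)_{i=0}^p)$ sends the fiber over $z$ onto the nonempty convex set

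$$
\Big\{(u,v)\ \Big|\ u\ge0,\ \ u_ig_i(z)=0\ (i\ge1),\ \ v^i\in u_i\partial_yg_i(z)\ (i\ge0),\ \ \sum_{i=0}^pv^i=0\Big\}.
$$

The fibers of this map are convex. By the Vietoris–Begle theorem, the fiber over $z$ is acyclic. $\square$

In the next result, $c^+$ denotes the componentwise positive part of $c$, and $w=(u,t)$.

**COROLLARY 5.2** (outer relaxations of the KKT reformulation). *Consider problems $\min\{F_k(z)\mid c_k(z,w)\le0\}$ with $C^1$ data, where $F_k\to F$ locally uniformly and each $\|c_k^+\|$ has bounded sublevel sets. Suppose that their feasible sets contain $\Omega$, and that $\operatorname{dist}(z,Z)\to0$ uniformly on these sets. Let $\bar z$ be C-critical, and let $\varepsilon_k>0$ be arbitrary. Then there are $(z_k,w_k)$ and $\lambda_k\ge0$ such that $z_k\to\bar z$, $\|c_k^+(z_k,w_k)\|\le\varepsilon_k$ for large $k$, and*

$$
(\nabla F_k(z_k),0)+\nabla c_k(z_k,w_k)^\top\lambda_k\to0,\qquad\sum_i|\lambda_{k,i}\,c_{k,i}(z_k,w_k)|\to0.
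$$

*Proof.* By compactness, we may decrease $\varepsilon_k$ so that $\operatorname{dist}(z,Z)\to0$ uniformly on the sets $\{\|c_k^+\|\le\varepsilon_k\}$. Put $\Phi_k:=F_k+k\varepsilon_k^{-2}\|c_k^+\|^2$. If $z_k$ converges and $\Phi_k(z_k,w_k)$ is bounded above, then $\|c_k^+(z_k,w_k)\|\le\varepsilon_k$ for large $k$. This gives (R1). Condition (R2) holds with $P_k=\Omega$ and $j_k$ the inclusion.

By Lemma 5.1, Theorem 3.4 applies. Take the points it provides and set $\lambda_k:=2k\varepsilon_k^{-2}c_k^+(z_k,w_k)$. The two expressions in the statement are then $\nabla\Phi_k$ and $2(\Phi_k-F_k)$, and both tend to zero. $\square$

Next we express C-criticality through the data. For $(\bar z,\bar u,t)\in\Omega$, partition $\{1,\dots,p\}$ as in [3]:

$$
\eta:=\{i\mid g_i(\bar z)<0\},\qquad\nu:=\{i\mid\bar u_i>0\},\qquad\theta:=\{i\mid\bar u_i=g_i(\bar z)=0\}.
$$

**THEOREM 5.3** (C-stationarity conditions in the nonsmooth case). *Let $\bar z=(\bar x,\bar y)$ be C-critical. Then there are $(\bar u,t)$ with $(\bar z,\bar u,t)\in\Omega$ and a nonzero tuple $(\kappa,\alpha,\beta,\gamma,\xi^0,\dots,\xi^p)$, with $\kappa\in\{0,1\}$, such that*

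$$
0\in\kappa\bar\partial F(\bar z)+\sum_{j=1}^l\alpha_j\big(\bar\partial G_j(\bar x)\times\{0\}\big)+\sum_{i=1}^p\beta_i\bar\partial g_i(\bar z)+\sum_{i=0}^p\xi^i,\tag{5.1}
$$

$$
\xi^i\in D^H(\partial_yg_i)(\bar z|t^i)(\bar u_i\gamma),\qquad i=0,\dots,p,\tag{5.2}
$$

$$
\alpha_j\ge0,\quad\alpha_jG_j(\bar x)=0,\qquad j=1,\dots,l,\tag{5.3}
$$

$$
\beta_i=0\ \ (i\in\eta),\qquad\langle t^i,\gamma\rangle=0\ \ (i\in\nu),\qquad\beta_i\langle t^i,\gamma\rangle\ge0\ \ (i\in\theta).\tag{5.4}
$$

*In particular, $\kappa=1$ if for no such $(\bar u,t)$ the system has a nonzero solution with $\kappa=0$.*

*Proof.* Let $\Theta:=\{(u,s)\in\mathbb R^2\mid u\ge0\ge s,\ us=0\}$. This is the Lipschitz graph $u-s=|u+s|$. By Proposition 2.2(ii), every $(\zeta,\beta)\in N^H_\Theta(u,s)$ satisfies

$$
\zeta\beta\le0,\qquad\zeta=0\text{ if }u>0,\qquad\beta=0\text{ if }s<0.\tag{5.5}
$$

Let $\widehat E$ be the set of all $(z,r,u,t,s)$ that satisfy the constraints in the left column below. The right column gives the form of a homological normal to each constraint set.

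| Constraint | Normal vector |
|---|---|
| $(z,r)\in\operatorname{epi}F$ | $\kappa(a^F,-1)$ with $\kappa\ge0$, $a^F\in\bar\partial F(z)$ |
| $(x,0)\in\operatorname{epi}G_j$ | $\alpha_j(a_j^G,-1)$ with $\alpha_j\ge0$, $\alpha_jG_j(x)=0$, $a^G_j\in\bar\partial G_j(x)$ |
| $(z,t^i)\in\operatorname{gph}\partial_yg_i$, $i\ge0$ | $(\xi^i,-\gamma^i)$ with $\xi^i\in D^H(\partial_yg_i)(z\vert t^i)(\gamma^i)$ |
| $(z,s_i)\in\operatorname{gph}g_i$, $i\ge1$ | $\beta_i(a_i^g,-1)$ with $a_i^g\in\bar\partial g_i(z)$ |
| $(u_i,s_i)\in\Theta$, $i\ge1$ | $(\zeta_i,\beta_i')$ as in (5.5) |
| $\sum_{i=0}^pu_it^i\in\{0\}$ | $\gamma\in\mathbb R^m$ |

Thus $\widehat E=\Psi^{-1}(A)$, where $\Psi$ is polynomial and $A$ is the product of the constraint sets.

By Lemma 5.1, the projection $\widehat E\to E$ is proper with acyclic fibers. Proposition 2.2(iv) gives a point of $\widehat E$ over $(\bar z,F(\bar z))$ at which $(0,-1,0,0,0)$ is a homological normal. Apply Proposition 2.2(iii) there. Either this vector is the image under $\nabla\Psi^\top$ of a homological normal to $A$, or some nonzero homological normal to $A$ has image zero.

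The $r$-component gives $\kappa=1$ in the first case and $\kappa=0$ in the second. In both cases, the $z$-component gives (5.1), and the $s_i$-, $t^i$- and $u_i$-components give

$$
\beta_i'=\beta_i,\qquad\gamma^i=\bar u_i\gamma,\qquad\zeta_i=-\langle t^i,\gamma\rangle.
$$

Together with (5.5), these yield (5.2)–(5.4). They also show that the normal to $A$ would vanish if $(\kappa,\alpha,\beta,\gamma,\xi^0,\dots,\xi^p)$ did. $\square$

If $g_i$ is $C^2$, then $D^H(\partial_yg_i)(\bar z|t^i)(\gamma)=\{\nabla^2g_i(\bar z)(0,\gamma)\}$. So for smooth data and $\kappa=1$, (5.1)–(5.4) are the classical C-stationarity conditions. The sign rule (5.4) is the one called artificial in [3, Section 6]. The theorem shows that this rule can be kept, provided that the coderivative is changed.

**THEOREM 5.4** (sublevel sets and mountain passes). *Let $Z$ be bounded, and put $Z^a:=Z\cap\{F\le a\}$. If no C-critical point has its objective value in $[a,b]$, then $H^*(Z^b,Z^a)=0$. If $Z$ is connected and* (P) *has two strict local optimal solutions, then it has a third C-critical point.*

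*Proof.* Apply Proposition 2.2(v) to the function $(z,r)\mapsto r$ on $E$. By excision, the pair $(E\cap\{r\le b\},E\cap\{r\le a\})$ has zero cohomology. Moving $r$ down to $F(z)$ gives a homotopy equivalence of this pair with $(Z^b,Z^a)$.

Suppose that the two local solutions are the only C-critical points, and let $a$ be the larger of their values. By the first assertion, $Z^{a'}$ is connected for every $a'>a$. Hence $Z^a$, a decreasing intersection of compact connected sets, is connected. But it contains both solutions, and a solution with value $a$ is isolated in it. This is a contradiction. $\square$

*Proof of Theorem 1.1.* The set $Z$ is compact by Lemma 5.1. Parts (i) and (ii) follow from Theorems 3.4 and 4.1. Parts (iii) and (iv) follow from Theorems 5.3 and 5.4. $\square$

## 6. Computing the homological coderivative

Upper estimates for $D^H$ need no cohomology computation, because every convex smoothing provides one.

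**PROPOSITION 6.1** (estimate through Hessians). *Let $\varphi_k(x,y)$ be $C^2$ functions that are convex in $y$ and converge locally uniformly to $\varphi$. If $\xi\in D^H(\partial_y\varphi)(\bar z|\bar t)(\gamma)$, then there are $z_k\to\bar z$ and $\gamma_k\to\gamma$ with*

$$
\nabla_y\varphi_k(z_k)\to\bar t,\qquad\nabla^2\varphi_k(z_k)(0,\gamma_k)\to\xi.
$$

*Proof.* By (2.1), the point $(\bar z,\bar t)$ is C-critical for the function $\langle\gamma,t\rangle-\langle\xi,z\rangle$ on $\operatorname{gph}\partial_y\varphi$. Put

$$
\Phi_k(z,t):=\langle\gamma,t\rangle-\langle\xi,z\rangle+k\|\nabla_y\varphi_k(z)-t\|^2.
$$

Condition (R1) follows by passing to the limit in the subgradient inequality.

For (R2), let $\pi_k$ be the identity and put $j_k(x,y,t):=(x,y',y+t-y')$, where $y'$ minimizes $\varphi_k(x,\cdot)+\frac12\|\cdot-y-t\|^2$. The map $j_k$ is continuous, and the penalty vanishes on its image. Along a sequence in the graph converging to $(x,y,t)$, these strongly convex functions converge locally uniformly to one whose minimizer is $y$. Hence (R2) holds.

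Apply Theorem 3.4 and set $\gamma_k:=2k(\nabla_y\varphi_k(z_k)-t_k)$. The assertion follows from $\nabla\Phi_k(z_k,t_k)\to0$. $\square$

Lower estimates can be obtained from symmetry.

**LEMMA 6.2** (normals forced by an involution). *Let $A$ be a closed semialgebraic cone, and let $\sigma$ be a linear isometric involution with $\sigma A=A$ and $\sigma v=v$. If $\langle v,z\rangle\le0$ for every $z\in A$ fixed by $\sigma$, then $v\in N^H_A(0)$.*

*Proof.* We may assume $\|v\|=1$. If $v\notin N^H_A(0)$, then Lemma 2.3 applies at $z=0$ for suitable small $a$ and $h$. The set $A\cap K$ is star-shaped, so $A\cap B$ is acyclic and has Euler characteristic one. But $\sigma$ acts freely on the compact semialgebraic set $A\cap B$, so its Euler characteristic is even. $\square$

Recall that MPCC-LICQ requires the gradients of all active constraint functions to be linearly independent.

**COROLLARY 6.3** (consistency with the smooth theory). *Consider an MPCC with $C^1$ data and a feasible point at which MPCC-LICQ holds. This point is C-critical if and only if it is C-stationary in the sense of* [10]. *In that case it is a limit point of every faithful regularization of the MPCC.*

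*Proof.* The active constraint functions extend to a $C^1$ chart in which the feasible set is $A=\Theta^q\times A'$, where $A'$ is a product of copies of $\mathbb R_-$, $\{0\}$ and $\mathbb R$. By (2.1), we have to show that

$$
N_A^H(0)=\{(\zeta,\beta)\mid\zeta\beta\le0\}^q\times N_{A'}(0).
$$

The inclusion $\subseteq$ follows from Proposition 2.2 and (5.5).

For the converse, closedness allows us to assume $\zeta_i\beta_i<0$ for all $i$. Positive scalings of the coordinates preserve $\Theta$, so we may further assume $\zeta_i=-\beta_i$. Apply Lemma 6.2 to the involution that acts by $(u,s)\mapsto(-s,-u)$ on each factor $\Theta$ and trivially on $A'$. The last assertion is Theorem 3.4. $\square$

Our last computation is nonpolyhedral. For symmetric $q\times q$ matrices, let

$$
A_q:=\{(Y,T)\mid Y\preceq0\preceq T,\ YT=0\}.
$$

Near the origin, $A_q$ is the graph of the subdifferential of the convex Lipschitz function that sums the positive eigenvalues of $Y$.

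**PROPOSITION 6.4** (semidefinite complementarity at the vertex). *We have*

$$
N^H_{A_q}(0,0)=\operatorname{cl}\{(U\Gamma U,-\Gamma)\mid\Gamma=\Gamma^\top,\ U\succ0\}.
$$

*In particular, if $(\Xi,-\Gamma)$ belongs to this cone, all eigenvalues of $\Xi\Gamma$ are real and nonnegative.*

*Proof.* The involution $(Y,T)\mapsto(-T,-Y)$ preserves $A_q$ and fixes only its origin. By Lemma 6.2, every $(\Gamma_0,-\Gamma_0)$ is a homological normal. The map $(Y,T)\mapsto(U^{-1/2}YU^{-1/2},U^{1/2}TU^{1/2})$ also preserves $A_q$. It carries this normal to $(U\Gamma U,-\Gamma)$ with $\Gamma=U^{-1/2}\Gamma_0U^{-1/2}$. This proves $\supseteq$.

Conversely, let $v\in N^H_{A_q}(0,0)$, and put

$$
c_k(Y,T):=T-Y-\big((T+Y)^2+4k^{-2}I\big)^{1/2}.
$$

In the Frobenius norm, $c_k$ differs by at most $2\sqrt q/k$ from $T-Y-|T+Y|$, whose zero set is $A_q$. So $-\langle v,\cdot\rangle+k\|c_k\|^2$ is a faithful regularization. By (2.1) and Theorem 3.4, $v$ is a limit of vectors in the ranges of $\nabla c_k^\top$.

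The derivative of $c_k$ depends only on $T+Y$. Each of these vectors is therefore normal, at some point, to the manifold

$$
\{c_k=0\}=\{(Y,-k^{-2}Y^{-1})\mid Y\prec0\}.
$$

Such normals have the form $(U\Gamma U,-\Gamma)$ with $U=-Y^{-1}/k$. This proves $\subseteq$.

Finally, $U\Gamma U\Gamma=(U\Gamma)^2$, and $U\Gamma$ is similar to a symmetric matrix. The eigenvalue property passes to limits. $\square$

At the vertex, the C-stationarity concept of Ding, Sun and Ye [4] requires only $\operatorname{tr}(\Xi\Gamma)\ge0$. The condition above is strictly stronger for $q\ge2$, as $\Gamma=I$ and $\Xi=\operatorname{diag}(2,-1,0,\dots,0)$ show.

## 7. An example

Consider (P) without lower-level constraints, with

$$
F(x,y)=x-2y,\qquad X=[0,2],\qquad f(x,y)=\tfrac12(y-x)^2+|y|.
$$

On $X$ we have $S(x)=\{\max(x-1,0)\}$, and the reduced objective is $\min(x,2-x)$. There are two strict local solutions, at $x=0$ and $x=2$. The mountain pass between them is $\bar z=(1,0)$.

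Near $\bar z$, the set $Z$ is described by $(y,x-y-1)\in\Theta$, and

$$
-\nabla F=\nabla y-\nabla(x-y-1).
$$

By Corollary 6.3, $\bar z$ is C-critical. So it is a limit point of every faithful regularization.

Near $(\bar z,0)$, the graph of $\partial_yf$ is described by $(y,t+x-y-1)\in\Theta$. Its limiting and homological coderivatives at $\gamma$ therefore consist of the vectors $(-\gamma,\gamma+\zeta)$ with $(\zeta,-\gamma)$ in the respective cone

$$
\begin{aligned}
N_\Theta(0)&=\{(\zeta,\beta)\mid\zeta\le0\le\beta\ \text{ or }\ \zeta\beta=0\},\\
N^H_\Theta(0)&=\{(\zeta,\beta)\mid\zeta\beta\le0\}.
\end{aligned}
$$

The stationarity equation $(1,-2)+(-\gamma,\gamma+\zeta)=0$ forces $(\zeta,-\gamma)=(1,-1)$. This vector lies in the second cone but not in the first. Hence (5.1)–(5.4) hold with $\kappa=1$.

Without lower-level constraints, both C-stationarity concepts of [3] reduce to the same equation with the limiting coderivative. Both therefore fail at $\bar z$.

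## 8. Conclusion and extensions

Under (A1), (A2) and compactness, the C-critical points are exactly the points that no faithful smooth regularization of (P) can exclude. The M-critical points are exactly those that no smooth regularization at all can exclude. Conditions (5.1)–(5.4) are the corresponding extension of C-stationarity to nonsmooth lower-level data.

These results have three limitations. First, Theorem 3.4 concerns the existence of approximate first-order stationary points. It does not say that a particular solver converges to them, and it does not restrict second-order tests or subproblems that keep exact complementarity constraints. Second, (5.1)–(5.4) are necessary for C-criticality, but we do not claim that they are sufficient in general. Third, the regularization of Theorem 4.1 proves sharpness and is not an algorithm: it depends on $F$, and its number of variables grows with $k$.

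At the vertex of $A_q$, the proof of Proposition 6.4 shows that one explicit smoothing is optimal for all $C^1$ objectives at once. It remains open which bilevel feasible sets admit an optimal regularization that is independent of the upper-level objective.

## REFERENCES

[1] X. Bai, S. Zeng, and J. Zhang, *Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers*, arXiv:2607.17772, 2026.

[2] G.E. Bredon, *Sheaf Theory*, 2nd ed., Springer, New York, 1997.

[3] S. Dempe and A.B. Zemkoho, *KKT reformulation and necessary conditions for optimality in nonsmooth bilevel optimization*, SIAM J. Optim., 24 (2014), pp. 1639–1669.

[4] C. Ding, D. Sun, and J.J. Ye, *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints*, Math. Program., 147 (2014), pp. 539–579.

[5] H.Th. Jongen, J.-J. Rückmann, and V. Shikhman, *MPCC: critical point theory*, SIAM J. Optim., 20 (2009), pp. 473–484.

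[6] C. Kanzow and A. Schwartz, *The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited*, Math. Oper. Res., 40 (2015), pp. 253–275.

[7] M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, Berlin, 1990.

[8] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[9] R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[10] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[11] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[12] V. Shikhman, *Stationarity in nonsmooth optimization between geometrical motivation and topological relevance*, arXiv:2409.04222, 2024.

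[13] N. Vichery, *Homological differential calculus*, arXiv:1310.4845, 2013.

[14] J. Warga, *Derivate containers, inverse functions, and controllability*, in Calculus of Variations and Control Theory, D.L. Russell, ed., Academic Press, New York, 1976.
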